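# Bounding the size of path flow models for the (Precedence Constrained) Asymmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-path cuts are valid inequalities in the arc and precedence variables of the Asymmetric Traveling Salesman Problem (ATSP) and of its precedence constrained version (PCATSP). Gouveia, Pesneau, Ruthmair and Santos (2018) turn them into flow systems, link these systems, and strengthen them by eliminating nodes. For fixed $k$ the flow systems have size $O(n^{k+3})$. We determine how far this size can be reduced by an arbitrary linear extended formulation. For every fixed $k\ge3$ there are precedence constraints for which implying the strengthened $k$-path cuts takes $n^{k-1-o(1)}$ inequalities. The growth stops when $k$ reaches order $\log n$: one explicit model of size $n^{O(\log n)}$ implies the cuts for all $k$, and all valid linkings of a fixed number of their flows. The worst-case minimum size for the strengthened cuts of order at most $k$ is thus $n^{\Theta(\min\{k,\log n\})}$. For all orders together it is $n^{\Theta(\log n)}$ even without precedence constraints. The lower bounds persist if each cut may be violated by $1-n^{-\gamma}$, for a small constant $\gamma>0$.

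**Keywords:** traveling salesman, precedence constraints, extended formulations, valid inequalities, nonnegative rank

## 1 Introduction

Let $G=(V,A)$ be the complete directed graph on $V=\{1,\dots,n\}$, and let $B$ be an acyclic set of ordered pairs of nodes of $V\setminus\{1\}$. A *tour* is a Hamiltonian circuit, read from node 1. It is *feasible* if it visits $i$ before $j$ for every $(i,j)\in B$. The PCATSP asks for a cheapest feasible tour, and the ATSP is the case $B=\emptyset$. Following Gouveia and Pires (1999), we describe a tour by arc variables $x_{ij}$ and precedence variables $v_i^j$, where $v_i^j=1$ if $i$ is visited before $j$. We write $x(S',S)$ for the sum of $x$ over the arcs from $S'$ to $S$, and $N_B^-(i)$ and $N_B^+(i)$ for the predecessors and successors of $i$ in $B$. Logarithms are binary and $[m]=\{1,\dots,m\}$.

A *chain of order $k\ge1$* is a sequence $P=(i_1,\dots,i_{k+1})$ of distinct nodes of $V\setminus\{1\}$. Put $i_0=i_{k+2}=1$ and

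$$D_P(v)=\sum_{t=1}^k\bigl(1-v_{i_t}^{i_{t+1}}\bigr).$$

On a tour, $D_P$ counts the *descents* of $P$, that is, the consecutive pairs of $P$ visited in the wrong order. A *commodity* is a pair $(P,r)$ with $0\le r\le k+1$. Its source is $i_r$, its sink is $i_{r+1}$, and its set of removed nodes is

$$R=\Bigl(\{1,i_1,\dots,i_{k+1}\}\cup\bigcup_{1\le t\le r}N_B^-(i_t)\cup\bigcup_{r<t\le k+1}N_B^+(i_t)\Bigr)\setminus\{i_r,i_{r+1}\}.$$

If $P$ has no descent on a feasible tour, then the sub-path from the source to the sink avoids $R$. Hence the *path cuts*

$$x(S',S)+D_P(v)\ge1,\qquad\forall\text{ partitions }(S',S)\text{ of }V\setminus R,\ i_r\in S',\ i_{r+1}\in S,\tag{1}$$

are valid. For $B=\emptyset$ they are the $k$-path cuts of Gouveia and Pesneau (2006). The removal of predecessors and successors is the strengthening rule in Section 4 of Gouveia, Pesneau, Ruthmair and Santos (2018), henceforth GPRS, where it is written out for $k=1,2$.

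GPRS propose a 3-step procedure: replace the cuts of each commodity by a flow, let flows on disjoint sub-paths share the capacities $x$, and project. They obtain good bounds from $k=1,2$, and they close by observing that larger $k$ is possible but appears hard to use. Indeed, their method enumerates about $n^{k+1}$ chains. It is natural to ask whether better auxiliary variables could avoid this enumeration, in the way that flows avoid the enumeration of cuts.

By a *formulation* we mean any linear system in $x$, $v$ and further variables whose projection contains all feasible tours. It may depend on $B$. Its *size* is its number of inequalities. For $0<\delta\le1$, it *$\delta$-implies* a path cut if all its points satisfy (1) with right-hand side $\delta$. Thus $\delta=1$ is ordinary implication, while right-hand side $0$ follows from the bounds on the variables. The table gives our bounds on the minimum size, for large $n$.

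| Cuts to be implied | Lower bound | Upper bound |
|---|---|---|
| Fixed order $k\ge3$, worst $B$ | $n^{k-1-o(1)}$ | $O(n^{k+3})$, by the known flows |
| Orders at most $k$, where $k\ge3$, worst $B$ | $n^{\Omega(\min\{k,\log n\})}$ | $n^{O(\min\{k,\log n\})}$ |
| All orders, $B=\emptyset$ | $n^{\Omega(\log n)}$ | $n^{O(\log n)}$ |

The upper bounds are proved in Section 2, where they are extended to linked flows. The lower bounds are proved in Sections 3 and 4, and hold already for $\delta=n^{-\gamma}$ with a small $\gamma>0$.

We know of no earlier lower bound for these cuts, and of no earlier quasi-polynomial formulation implying all of them. Exponential lower bounds are known for the traveling salesman polytope (Fiorini et al., 2015; Rothvoß, 2017) and for close approximations of the metric problem (Pelleriti and Pokutta, 2026a). They concern stronger relaxations and, by Section 2, cannot hold here. Closer in aim is the near-cubic bound for the spanning tree polytope of Pelleriti and Pokutta (2026b), which also uses hypercontractivity to show that a polynomial formulation is almost optimal.

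Our quasi-polynomial upper bound uses an idea of Hrubeš (2012), see also Göös et al. (2018): a short protocol that finds one positive term of a covering inequality yields a small formulation. The converse is false. Finding an arc of a path that crosses a cut needs $\Omega(\log^2n)$ bits (Karchmer and Wigderson, 1990), and yet ordinary cuts have compact flow models. Our lower bounds therefore have to exploit the interplay of cuts and descents. They follow the lifting approach of Chan et al. (2016), Göös et al. (2016, 2020) and Kothari et al. (2022). We give a direct proof, which yields the sharp coefficient of $k$ and also covers $B=\emptyset$.

## 2 Compressing the flow models

Consider commodities $\kappa=1,\dots,\mu$ with chains $P_\kappa$ and removed sets $R_\kappa$. Their *linked system* asks for nonnegative flows $f^\kappa$ in $G-R_\kappa$, from source to sink and of value at least $1-D_{P_\kappa}(v)$, such that

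$$f^1+\dots+f^\mu\le x.\tag{2}$$

The system is *valid* if, on every feasible tour, the commodities whose chains have no descent have pairwise arc-disjoint sub-paths. A formulation *implies* the system if such flows exist at each of its points. For $\mu=1$ this is equivalent to (1), by the max-flow/min-cut theorem. The numbered linking constraints of GPRS all define valid systems with $\mu\le3$. A formulation implying them also implies their projections, such as the GDDL inequalities.

### 2.1 From one flow per commodity ...

Writing one flow for every commodity of order at most $k$ takes size $O(kn^{k+3})$. Linking pairs of flows as in GPRS costs little more. Call a node a *pivot* of two commodities if it lies in the first chain at or after the sink, and in the second chain at or before the source. Each of the two-flow linkings (33), (34), (37), (57), (59), (60) and (63) of GPRS has a pivot. We split the tour at the pivot, in the spirit of Godinho et al. (2011).

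**Proposition 1.** *For all $B$ and $k$, a formulation of size $O(k^2n^{k+3})$ implies all path cuts of order at most $k$, and the linked system of any two commodities of order at most $k$ that have a pivot.*

*Proof.* For each $j\ne1$ introduce a vector $0\le x^{<j}\le x$, representing the part of the tour from 1 to $j$. For each commodity write its flow $f$, and require $f\le x^{<i_t}$ for $r<t\le k+1$ and $f\le x-x^{<i_t}$ for $1\le t\le r$. A feasible tour satisfies these constraints if we take $f$ to be the sub-path when the chain has no descent, and $f=0$ otherwise. Adding the two constraints at a pivot gives (2). $\square$

### 2.2 ... to one model for chains of every order

We now apply the construction of Sherali and Adams (1990) to the assignment of nodes to positions. The model of *level* $\ell\ge2$ has a variable $\lambda_\pi\ge0$ for every set $\pi\subseteq(V\setminus\{1\})\times\{2,\dots,n\}$ with $|\pi|\le\ell$. We set $\lambda_\emptyset=1$. We set $\lambda_\pi=0$ if $\pi$ repeats a node, repeats a position, or violates a pair of $B$. For $|\pi|<\ell$ we require

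$$\lambda_\pi=\sum_p\lambda_{\pi\cup\{(i,p)\}}\quad\forall i,\qquad\qquad\lambda_\pi=\sum_i\lambda_{\pi\cup\{(i,p)\}}\quad\forall p.\tag{3}$$

Node 1 has position 1 as a source and position $n+1$ as a sink. Let $x^{(p)}_{ij}=\lambda_{\{(i,p),(j,p+1)\}}$ for $i,j\ne1$ and $2\le p<n$. Let $x^{(1)}_{1j}=\lambda_{\{(j,2)\}}$ and $x^{(n)}_{i1}=\lambda_{\{(i,n)\}}$, and let all other $x^{(p)}_{ij}$ be zero. Finally, put

$$x=\sum_px^{(p)},\qquad v_i^j=\sum_{p<p'}\lambda_{\{(i,p),(j,p')\}}.$$

Every feasible tour gives a solution, and (3) implies $v_i^j+v_j^i=1$.

**Proposition 2.** *For every $B$ and $\mu\ge1$, the model of level $(\mu+1)(\lceil\log n\rceil+4)$ implies every valid linked system of at most $\mu$ commodities, of any orders. It has $n^{O(\mu\log n)}$ variables and constraints.*

*Proof.* Say that $i$ is *placed* at $p$ if $\lambda_{\{(i,p)\}}=1$. By (3), the variable of two placed nodes also equals 1.

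If $\ell\ge3$ and $\lambda_{\{(i,p)\}}>0$, then $\pi\mapsto\lambda_{\pi\cup\{(i,p)\}}/\lambda_{\{(i,p)\}}$ is a solution of level $\ell-1$ in which $i$ is placed at $p$. By (3), the restriction of $\lambda$ to level $\ell-1$ is a convex combination of these solutions, either over $p$ for a given $i$ or over $i$ for a given $p$. Placed nodes stay placed in each of them. So, to prove a convex property of $\lambda$, we may *query* the position of a node or the node at a position, lose one level, and prove the property for every answer. The existence of the linked flows is a convex property.

Call a commodity *dead* if two consecutive nodes of its chain are placed in the wrong order, and *live* otherwise. A dead commodity has $D_P(v)\ge1$ and needs no flow.

We use the following bisection. Let $H$ be the digraph formed by $B$ and the consecutive pairs of some chains. Suppose that the first node of a path of $H$ is placed after its last node. Query the middle node and keep a half with the same property. After at most $\lceil\log n\rceil$ queries we find an arc of $H$ placed backwards. This arc is not in $B$, so one of the chains belongs to a dead commodity.

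First place all sources and sinks. The *interval* of a live commodity consists of the positions from that of its source up to, but excluding, that of its sink. Suppose that two live intervals meet, and form $H$ from $B$ and the two chains.

- If $H$ has a circuit, place two of its nodes. The circuit contains a path from the later one to the earlier one.
- If $H$ is acyclic, then some path of $H$ between two of the endpoints runs against their placed order. Otherwise, adding this order of the endpoints to $H$ creates no circuit. A topological order then gives a feasible tour on which neither chain has a descent and the two sub-paths share an arc, contradicting validity.

In both cases bisection kills one of the two commodities. After at most $\mu-1$ rounds the live intervals are disjoint.

Give each live commodity the capacities $\bar x=\sum_px^{(p)}$, with $p$ ranging over its interval. These capacities add up to at most $x$. It therefore suffices to prove the linear inequality $\bar x(S',S)+D_P(v)\ge1$ for each partition in (1).

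Query the middle position between source and sink, and continue by bisection, keeping a node of $S'$ on the left and a node of $S$ on the right. If we reach adjacent positions, then $\bar x(S',S)\ge1$. Otherwise we meet a node $j\in R$ strictly between source and sink. By the definition of $R$, the digraph formed by $B$ and $P$ has a path from $j$ to the source or from the sink to $j$. Bisection of that path gives $D_P(v)\ge1$.

We made at most $2\mu+(\mu-1)(\lceil\log n\rceil+2)+2\lceil\log n\rceil$ queries, so the level never drops below 2. $\square$

## 3 Bounding the nonnegative rank

The nonnegative rank $\operatorname{rank}_+Z$ of a matrix $Z$ is the least number of nonnegative rank-one matrices with sum $Z$.

**Remark 1** (Yannakakis, 1991). *Suppose that a formulation of size $s$ $\delta$-implies a family of path cuts. Any matrix with rows indexed by feasible tours, columns indexed by cuts of the family, and entries $x(S',S)+D_P(v)-\delta$ has nonnegative rank at most $s+1$.*

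Indeed, by Farkas' lemma, on the formulation each of these functions is a nonnegative combination of the $s$ slacks and the constant 1.

The idea of the lower bound is as follows. Colour $S'$ with 0 and $S$ with 1. The chain will have $L$ possible descents, recorded by a vector $y\in\{0,1\}^L$. Each descent that occurs puts removed nodes at many places along the sub-path. If the colour changes only at such places, the entry in Remark 1 is $|y|-\delta$, where $|y|=\sum_ey_e$. This affine function is negative at $y=0$, where (1) holds only because some arc crosses the cut. We show that a small factorization can neither locate the colour change nor treat $y=0$ as an exception.

### 3.1 From many pointers to few ...

Let $F$ be a finite set. A vector $\alpha\in[M]^F$ of *pointers* and a table $\chi\in\{0,1\}^{F\times[M]}$ give each $q\in F$ the colour $\chi(q,\alpha_q)$. For a function $w$ of $\chi$, a colouring $c\in\{0,1\}^F$ and a set $I\subseteq F$, put

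$$w[\alpha,c,I]=\mathbb E\bigl[w(\chi)\ \big|\ \chi(q,\alpha_q)=c_q\ \ \forall q\in I\bigr].$$

Expectations are uniform unless stated otherwise. The next result is a weighted variant of the density-restoring partition and the uniform marginals lemma of Göös et al. (2020). We use the hypercontractive inequality (O'Donnell, 2014, Chapter 9): the Fourier coefficients of a real function $w$ on a Boolean cube satisfy

$$\sum_U\vartheta^{|U|}\,\widehat w(U)^2\le\bigl(\mathbb E|w|^{1+\vartheta}\bigr)^{2/(1+\vartheta)},\qquad0\le\vartheta\le1.\tag{4}$$

**Proposition 3.** *Let $N\ge2^{10}$ and $1\le d\le\log N$ be integers, let $M=N^{16}$, and let $|F|\le N$. For every $u:[M]^F\to[0,1]$ there are sets $I(\alpha)\subseteq F$ with $|I(\alpha)|\le d$ such that, for all $w:\{0,1\}^{F\times[M]}\to[0,1]$ and all $c$,*

$$\mathbb E_\alpha\Bigl[u(\alpha)\,\bigl|w[\alpha,c,F]-w[\alpha,c,I(\alpha)]\bigr|\Bigr]\le2^{d+2}N^{-3}\,\mathbb Eu\,\mathbb Ew+2N^{-8d}.\tag{5}$$

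*Proof.* Put $\tau=N^{-8d}$ and start with $X=[M]^F$. While $\mathbb E[u1_X]>\tau$, do the following. Let $\Pr$ be the distribution on $X$ proportional to $u$. Choose an inclusion-maximal $I\subseteq F$ such that $\Pr(\alpha_I=\xi)\ge N^{-8|I|}$ for some $\xi\in[M]^I$; the empty set has this property. Remove the cell $C=\{\alpha\in X:\alpha_I=\xi\}$ from $X$, and set $I(\alpha)=I$ on $C$. On the final set $X$ put $I(\alpha)=\emptyset$. That set contributes at most $\tau$ to (5).

Consider one cell. From $N^{-16|I|}\ge\mathbb E[u1_C]>N^{-8|I|}\tau$ we get $|I|<d$. By maximality,

$$\Pr(\alpha_{I'}=\xi'\mid C)\le N^{-8|I'|}\qquad\forall\,I'\subseteq F\setminus I,\ \xi'\in[M]^{I'}.\tag{6}$$

Let $w'$ be $w$ with the bits $\chi(q,\xi_q)$, $q\in I$, fixed to $c_q$. Its mean $\bar w$ is at most $2^d\,\mathbb Ew$. For $\alpha\in C$ we have $w[\alpha,c,I]=\bar w$ and

$$w[\alpha,c,F]-\bar w=\sum_{\emptyset\ne I'\subseteq F\setminus I}\pm\,\widehat{w'}\bigl(\{(q,\alpha_q):q\in I'\}\bigr).\tag{7}$$

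Let $t=\log(1/\tau)\le8\log^2N\le N$. By (4) with $\vartheta=1/t$, the Fourier coefficients of $w'$ of degree $h$ have Euclidean norm at most

$$t^{h/2}\,\bar w^{\,t/(t+1)}\le t^{h/2}(\bar w+\tau)\,\tau^{-1/(t+1)}\le2N^{h/2}(\bar w+\tau).$$

Different pairs $(I',\xi')$ give different coefficients in (7). By (6), the squared probabilities of the pairs with $|I'|=h$ add up to at most $N^hN^{-8h}$. By the Cauchy–Schwarz inequality, the mean absolute value of (7) under $\Pr(\cdot\mid C)$ is at most

$$2(\bar w+\tau)\sum_{h\ge1}N^{-3h}\le4N^{-3}(2^d\,\mathbb Ew+\tau).$$

Multiplying by $\mathbb E[u1_C]$ and summing over the cells gives (5). $\square$

### 3.2 ... to a bound for gated matrices

Fix $0<\delta\le1$ and positive integers $L\ge2$, $m$, $W$, $J$, $d$. Put $N=JW$ and $M=N^{16}$, and assume

$$N\ge2^{10},\qquad m^L\le N^d,\qquad J\ge2^{L+d+2}\,dLW/\delta.\tag{8}$$

In particular $d\le\log N$. The elements of $[N]$ are called *slots*. The slot $q=(j-1)W+s$, with $j\in[J]$ and $s\in[W]$, lies in *block* $j$ and on *strand* $s(q)=s$.

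We extend each colouring $c\in\{0,1\}^N$ by $c_0=0$ and $c_{N+1}=1$. It is *$g$-admissible* if $c_q\ne c_{q+1}$ occurs only when $q$ is a slot of strand $g$.

Suppose that for every $\beta\in[m]^L$ we are given a set of *shared* strands, possibly empty, and strands $g(\beta,1),\dots,g(\beta,L)$. Let $F_\beta$ be the set of slots that are not on shared strands. We consider matrices indexed as follows.

- A row is a pair $(T,\alpha)$ with $T\in\{0,1\}^{[L]\times[m]}$ and $\alpha\in[M]^N$.
- A column is a triple $(\beta,\rho,\chi)$ with $\beta\in[m]^L$, $\rho\in[M]^{[N]\setminus F_\beta}$ and $\chi\in\{0,1\}^{F_\beta\times[M]}$.

A row and a column define $y\in\{0,1\}^L$ by $y_e=T(e,\beta_e)$. They *match with colouring $c$* if $\rho_q=\alpha_q$ for all $q\notin F_\beta$ and $\chi(q,\alpha_q)=c_q$ for all $q\in F_\beta$. The matrix is *gated* if

(i) all its entries lie in $[0,3N]$, and

(ii) the entry is $|y|-\delta$ whenever, for some $e$ with $y_e=1$, the row and the column match with a $g(\beta,e)$-admissible colouring.

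**Proposition 4.** *Under (8), every gated matrix $Z$ satisfies*

$$\operatorname{rank}_+Z\ge\Bigl(\frac m4\Bigr)^L\Bigl(\frac\delta{6N}\Bigr)^2.$$

*Proof.* Let $K=\operatorname{rank}_+Z$. We may assume $K\le m^L\le N^d$. By (i) we can scale a factorization so that

$$Z=3N\sum_{i=1}^Ku_i(T,\alpha)\,w_i(\beta,\rho,\chi),\qquad0\le u_i,w_i\le1.$$

For a matrix $Y$ with the same rows and columns, let $Y[T,\beta;c]$ be its mean over the pairs with the given $T$ and $\beta$ that match with colouring $c$. In this mean $\alpha$ is uniform. For $0\le p\le N$, let $c^p$ be the colouring with $c^p_q=1$ exactly when $q>p$.

We apply Proposition 3 in the following way. Fix $T$, $\beta$, a set $F\subseteq F_\beta$, the pointers outside $F$, the matching $\rho$, and the part of $\chi$ outside $F$. Let $I_i(\alpha)$ be the sets given by Proposition 3 for the restricted function $u_i$. The restricted functions satisfy $\sum_i\mathbb Eu_i\,\mathbb Ew_i\le1$, by (i). Consider an expression

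$$3N\sum_i\mathbb E_\alpha\bigl[\theta_i(\alpha)\,u_i(\alpha)\,w_i[\alpha,c,F]\bigr],\qquad0\le\theta_i\le1.$$

Replacing $F$ by $I_i(\alpha)$ in every term changes it by at most

$$3N\bigl(2^{d+2}N^{-3}+2KN^{-8d}\bigr)\le\eta:=24\cdot2^d/N^2.\tag{9}$$

*Step 1: discarding the terms that depend on a given block.* For every $i$, every $T$, every strand $s$ and every choice of the pointers off that strand, apply Proposition 3 to $u_i$ as a function of the pointers on strand $s$. This gives sets $I_{i,s}(T,\alpha)$, which do not depend on the column. Let $Q_i(T,\alpha)$ be the set of blocks that meet $\bigcup_sI_{i,s}(T,\alpha)$, so that $|Q_i|\le dW$. For $j\in[J]$ define

$$Z_j=3N\sum_i1[j\notin Q_i(T,\alpha)]\,u_i(T,\alpha)\,w_i(\beta,\rho,\chi).$$

Then $0\le Z_j\le Z$. We claim that, for every slot $q$ of block $j$,

$$\bigl|Z_j[T,\beta;c^{q-1}]-Z_j[T,\beta;c^q]\bigr|\le2\eta.\tag{10}$$

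The two colourings differ only at $q$, so the difference is zero if $q\notin F_\beta$. Otherwise let $F$ be the strand $s$ of $q$. Fix the pointers and the table outside $F$, whose joint distribution is the same for both colourings. Replace $F$ by $I_{i,s}$ in both means, at a cost of $\eta$ each. If $j\notin Q_i$ then $q\notin I_{i,s}$, so the two resulting expressions are equal. This proves (10).

*Step 2: little is discarded.* Fix $T$, $\beta$ and $e$ with $y_e=1$. Put $g=g(\beta,e)$ and $p_j=(j-1)W+g$, so that $c^{p_j}$ is $g$-admissible. We claim that

$$0\le\frac1J\sum_j(Z-Z_j)[T,\beta;c^{p_j}]\le2\eta+\frac{2^ddWL}J.\tag{11}$$

For each choice of the pointers on the shared strands, apply Proposition 3 with $F=F_\beta$, and call the resulting sets $I_i(\alpha)$. Let $c$ be a uniformly random $g$-admissible colouring. It assigns independent uniform colours to the intervals $(p_j,p_{j+1}]$ and is fixed elsewhere. Hence it agrees with $c^{p_j}$ on any given set of at most $d$ slots with probability at least $2^{-d}$, and

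$$w_i[\alpha,c^{p_j},I_i(\alpha)]\le2^d\,\mathbb E_c\,w_i[\alpha,c,I_i(\alpha)].$$

The right-hand side does not depend on $j$, and at most $dW$ indices $j$ lie in $Q_i(T,\alpha)$. Using (9) twice, the mean in (11) is at most

$$\eta+\frac{2^ddW}J\cdot3N\sum_i\mathbb E_c\mathbb E_\alpha\bigl[u_i\,w_i[\alpha,c,I_i(\alpha)]\bigr]\le\eta+\frac{2^ddW}J\bigl(\mathbb E_cZ[T,\beta;c]+\eta\bigr).$$

By (ii), $Z[T,\beta;c]\le L$, and by (8), $2^ddW\le J$. This proves (11).

*Step 3: extrapolating to $y=0$.* Define

$$\Phi(T,\beta)=\frac1J\sum_jZ_j[T,\beta;c^{(j-1)W}]\ \ge0.$$

Suppose $y\ne0$ and choose $e$ with $y_e=1$. At most $W$ applications of (10) lead from $c^{(j-1)W}$ to $c^{p_j}$. With (11), (ii) and (8) this gives

$$\bigl|\Phi-(|y|-\delta)\bigr|\le(2W+2)\eta+\frac{2^ddWL}J\le\frac{2^{d+1}dWL}J\le\frac{\delta}{2^{L+1}}.$$

If $y=0$, then $\Phi-(|y|-\delta)\ge\delta$. For uniform $T$ and $\beta$ the vector $y$ is uniform, and $\mathbb E[(-1)^{|y|}(|y|-\delta)]=0$ because $L\ge2$. Therefore

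$$\mathbb E\bigl[(-1)^{|y|}\Phi\bigr]\ge\frac\delta{2^L}-\frac\delta{2^{L+1}}=\frac\delta{2^{L+1}}.\tag{12}$$

We finish with a spectral estimate, as in the pattern matrix method of Sherstov (2011). Fix $j$ and $\alpha$, and take the mean of $Z_j$ only over the matching $\rho$ and $\chi$. Each term is then a function of $T$ times a function of $\beta$. So $\Phi$ is an average of matrices $Y$, indexed by $T$ and $\beta$, of rank at most $K$ and with entries in $[0,3N]$.

Let $\nu=2^{Lm}$ be the number of their rows. The columns of the matrix $(-1)^{|y|}$ are distinct characters of $T$. They are orthogonal, so its spectral norm is $\sqrt\nu$. The trace norm of $Y$ is at most $\sqrt K$ times its Frobenius norm, hence at most $3N\sqrt{K\nu m^L}$. Dividing the product of the two norms by $\nu m^L$ gives

$$\mathbb E\bigl[(-1)^{|y|}Y\bigr]\le3N\sqrt{K/m^L}.$$

Comparison with (12) completes the proof. $\square$

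## 4 Constructing tours and cuts

We now realize gated matrices as matrices of the kind in Remark 1. In both constructions the chain ends with two nodes $a,b$, which are the source and the sink. Nodes of colour 0 form $S'$ and nodes of colour 1 form $S$. The entries are nonnegative because (1) is valid.

### 4.1 With precedence constraints

**Proposition 5.** *For every $0<\varepsilon<1$ there are $\gamma>0$ and $n_0$ with the following property. For $n\ge n_0$ and $3\le k\le\gamma\log n$ there is a set $B$, forming a disjoint union of stars, such that every formulation that $n^{-\gamma}$-implies the path cuts of order $k$ has size at least $n^{(1-\varepsilon)(k-1)}$.*

*Proof.* Take $W=L=k-1$, no shared strands, and $g(\beta,e)=e$. The other parameters are chosen at the end, so that $n\ge4N^{33}m$.

*Nodes.* Besides $1$, $a$ and $b$, there are *heads* $z_{e,h}$ for $e\in[L]$, $h\in[m]$, and *gates* $(q,\xi,\xi',h)$ for $q\in[N]$, $\xi,\xi'\in[M]$, $h\in[m]$. All remaining nodes are *separators*, and there are at least as many separators as gates. In $B$, every separator precedes $a$, and the gate $(q,\xi,\xi',h)$ precedes $z_{s(q),h}$.

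*The tour of a row $(T,\alpha)$.* Put $\alpha_{N+1}=1$. The *selected* gates are the gates $(q,\alpha_q,\alpha_{q+1},h)$ with $T(s(q),h)=1$. After node 1 the tour visits:

1. all separators and all unselected gates, with each such gate immediately after a separator;
2. the heads with $T(e,h)=0$, by increasing $e$;
3. node $a$, the selected gates in lexicographic order of $(q,h)$, and node $b$;
4. the heads with $T(e,h)=1$, by decreasing $e$.

The tour is feasible, since the head of every selected gate is in part 4.

*The cut of a column $(\beta,\chi)$.* The chain is $P=(z_{1,\beta_1},\dots,z_{L,\beta_L},a,b)$, which has order $k$. Thus $R$ consists of node 1, the heads in $P$, the separators, and the gates with $h=\beta_{s(q)}$. Give colour 0 to $a$ and to the other heads, and colour 1 to $b$. Put $\chi(N+1,\cdot)=1$. The gate $(q,\xi,\xi',h)$ gets colour $\chi(q,\xi)$ if $h<\beta_{s(q)}$, and colour $\chi(q+1,\xi')$ if $h>\beta_{s(q)}$.

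*The matrix is gated.* By the orders chosen in parts 2 and 4, a descent starts at $z_{e,\beta_e}$ exactly when $y_e=1$. Hence $D_P(v)=|y|$.

Each gate in part 1 follows a removed node, so an arc of the tour from $S'$ to $S$ lies within part 3. Put $c_q=\chi(q,\alpha_q)$. The coloured nodes of part 3 carry the colours $c_0,c_1,\dots,c_{N+1}$ in this order, with repetitions and omissions. So $x(S',S)\le N+1$, and (i) holds.

Suppose that $y_e=1$ and $c$ is $e$-admissible. If $c_q\ne c_{q+1}$, then $s(q)=e$, and the gate $(q,\alpha_q,\alpha_{q+1},\beta_e)$ is both selected and removed. On the tour it separates the nodes carrying $c_0,\dots,c_q$ from those carrying $c_{q+1},\dots,c_{N+1}$. Hence $x(S',S)=0$, and (ii) holds.

*Parameters.* Let $\sigma=\varepsilon/36$, $\gamma=\sigma^2/8$, and

$$\delta=n^{-\gamma},\qquad J=\lfloor n^\sigma/L\rfloor,\qquad m=\lfloor n^{1-33\sigma}/4\rfloor,\qquad d=\lceil2L/\sigma\rceil.$$

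For large $n$ we have $n^{\sigma/2}\le N\le n^\sigma$. This gives $4N^{33}m\le n$ and $N^d\ge n^L\ge m^L$. Moreover, uniformly in $k\le\gamma\log n$,

$$2^{L+d+2}dLW/\delta\le n^{\gamma(2+2/\sigma)+o(1)}\le n^{\sigma/2+o(1)}\le J,$$

so (8) holds. By Remark 1 and Proposition 4, the size is at least

$$(m/4)^L(\delta/6N)^2-1\ge n^{(1-34\sigma)L-4\sigma}\ge n^{(1-\varepsilon)L},$$

where the last step uses $L\ge2$. $\square$

Now let $k\ge3$ be arbitrary. Apply Proposition 5 with $\varepsilon=1/2$ to the order $\min\{k,\lfloor\gamma\log n\rfloor\}$, and combine it with Propositions 1 and 2. This gives the following result.

**Proposition 6.** *For large $n$ and all $k\ge3$, the maximum over $B$ of the minimum size of a formulation implying all path cuts of order at most $k$ is $n^{\Theta(\min\{k,\log n\})}$.*

### 4.2 Without precedence constraints

When $B=\emptyset$, every removed node other than 1 has to lie in the chain. The difficulty is to put many removed nodes on the sub-path at the price of a single descent. This is the purpose of the shared strands.

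**Proposition 7.** *Let $B=\emptyset$ and let $n$ be large. Every formulation that $n^{-1/120}$-implies the path cuts of all orders has size at least $n^{10^{-4}\log n}$.*

*Proof.* Take $W=Lm$ and identify the strands with the pairs $(e,h)\in[L]\times[m]$. For a given $\beta$, the shared strands are the strands $g(\beta,e)=(e,\beta_e)$, $e\in[L]$. The parameters will satisfy $n\ge3N^{17}$.

*Nodes.* Besides $1$, $a$ and $b$, there are a node $(q,\xi)$ and a separator $(q,\xi)^*$ for all $q\in[N]$ and $\xi\in[M]$, and an end marker for each strand. All remaining nodes are dummies. We fix a *master list*, which treats the strands one after the other. For each strand it lists the consecutive pairs $(q,\xi)^*,(q,\xi)$ in lexicographic order of $(q,\xi)$, and then the end marker.

*The tour of a row $(T,\alpha)$.* The *selected* nodes are the nodes $(q,\alpha_q)$ with $T(s(q))=1$. After node 1 the tour visits the dummies, then the master list without the selected nodes, then $a$, the selected nodes by increasing $q$, and $b$.

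*The cut of a column $(\beta,\rho,\chi)$.* The chain takes, in the order of the master list, all end markers, all separators of non-shared strands, and the nodes $(q,\rho_q)$ of shared strands. It ends with $a,b$. Give colour 1 to $b$, colour $\chi(q,\xi)$ to each node $(q,\xi)$ with $q\in F_\beta$, and colour 0 to every other node outside $R$.

*The matrix is gated.* An unselected node $(q,\xi)$ of colour 1 immediately follows its separator, which is removed. Thus an arc of the tour from $S'$ to $S$ ends at a selected node or at $b$. Also, a descent can start only at a selected node. There are at most $N$ selected nodes, so $x(S',S)+D_P(v)\le2N+1$, and (i) holds.

Suppose that the row and the column match with colouring $c$. If $y_e=0$, no chain node of strand $(e,\beta_e)$ is selected. If $y_e=1$, all nodes $(q,\rho_q)$ of this strand are selected, because $\rho_q=\alpha_q$. They are consecutive in the chain, they are visited in chain order, and the next chain node is the end marker. They therefore produce exactly one descent. Hence $D_P(v)=|y|$.

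The selected node of a slot $q$ has colour $c_q$ or is removed. Suppose also that $y_e=1$ and $c$ is $g(\beta,e)$-admissible. Whenever $c_q\ne c_{q+1}$, the node $(q,\alpha_q)$ is selected and removed. So $x(S',S)=0$, and (ii) holds.

*Parameters.* Take

$$\delta=n^{-1/120},\qquad m=\lfloor n^{1/72}\rfloor,\qquad L=d=\lfloor(\log n)/120\rfloor,\qquad J=\lfloor n^{1/18}/W\rfloor.$$

For large $n$ we have $3N^{17}\le n$ and $m\le N$. Furthermore $J=n^{15/360-o(1)}$, whereas

$$2^{L+d+2}dLW/\delta\le n^{1/60+1/72+1/120+o(1)}=n^{14/360+o(1)}.$$

Thus (8) holds. By Remark 1 and Proposition 4, the size is at least $(m/4)^Ln^{-O(1)}=n^{(1/8640-o(1))\log n}$. $\square$

## 5 Conclusion

We have determined, up to a constant factor in the exponent, the worst-case size needed to impose the path cuts by linear programming. For fixed $k$, with node elimination, the flow systems of GPRS are optimal up to a factor $n^{4+o(1)}$. No polynomial formulation implies the cuts of all orders, even for the ATSP and even if violations of $1-n^{-1/120}$ are tolerated. On the other hand, everything obtained by validly linking a fixed number of path flows and projecting is implied by one model of size $n^{O(\log n)}$.

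The lower bounds are asymptotic, and we have not optimized their constants. They concern the size of linear formulations, and say nothing about the running time of separation routines or the bound obtained for a particular cost function. Two questions remain open: whether the exponent grows linearly with a fixed $k$ when $B=\emptyset$, and how the minimum size depends on the number $\mu$ of linked flows.
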